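\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbz}{\mathbb Z}
\newcommand{\bbs}{\mathbb S}
\newcommand{\E}{\mathbf E}
\newcommand{\p}{\mathbf p}
\newcommand{\bc}{\mathbf c}
\newcommand{\bl}{\mathbf l}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm d}

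\begin{document}

\title{\bf The exact asymptotic minimax risk over all designs\\ in tomography of images with a bounded mixed derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An image $S$ supported in the unit ball of $\bbr^d$, $d\ge2$, is observed through $n$ noisy values of its Radon transform. We assume that $(\partial_1\cdots\partial_d)^kS$ is bounded in $\mathbf L_2$ for an integer $k\ge1$, the coordinate axes being known. The case $k=1$ is the setting of the oracle inequalities of Fourdrinier and Pergamenshchikov. For Gaussian noise we show that the minimax quadratic risk over all estimators and all sequential designs is equivalent to $n^{-2k/(2k+2-1/d)}$ times an explicit constant. A single random design, whose directions accumulate near the coordinate hyperplanes, attains this bound for every $k$. It does so with an adaptive estimator, and four moments of the noise suffice. Every efficient non-sequential design has the same limit. With uniform directions, or with the lattice directions of Fourdrinier and Pergamenshchikov, no estimator has a worst-case rate better than $n^{-2k/(2k+d)}$.
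\end{abstract}

\section{Introduction}\label{sec:In}

We study the tomography regression model
\begin{equation}\label{model}
y_l=RS(z_l)+\xi_l,\qquad z_l=(\nu_l,s_l)\in Z=\bbs\times[-1,1],\qquad 1\le l\le n .
\end{equation}
Here $\bbs$ is the unit sphere of $\bbr^d$, $d\ge2$, the unknown function $S$ vanishes outside the closed unit ball $B$, and $RS(\nu,s)=\int_{\nu^\perp}S(s\nu+x)\dd x$ is its Radon transform. The errors are i.i.d. Their law $\p$ lies in the family $\cP$ defined by
\[
\E\xi_1=0,\qquad \E\xi_1^2\le\sigma^2,\qquad \E\xi_1^4\le\varsigma ,
\]
where $\sigma>0$ and $\varsigma\ge3\sigma^4$ are fixed.

The statistician also chooses the \emph{design}. This means that $z_l$ is a measurable function of $y_1,\dots,y_{l-1}$ and of an auxiliary random element $\mathsf U$ independent of the errors. The design is \emph{non-sequential} if the $z_l$ depend on $\mathsf U$ only. In that case $\mu_n$ denotes the average of the laws of $z_1,\dots,z_n$. For an estimator $\wh S_n$, that is, a function of $(\mathsf U,y_1,\dots,y_n)$, the usual and the robust risks are
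\[
\cR_\p(\wh S_n,S)=\E_\p\|\wh S_n-S\|^2,\qquad
\cR^*(\wh S_n,S)=\sup_{\p\in\cP}\cR_\p(\wh S_n,S),
\]
where $\|\cdot\|$ is the norm of $\mathbf L_2(B)$. We write $\cR_0$ for the risk under the law $N(0,\sigma^2)\in\cP$.

Fourdrinier and Pergamenshchikov \cite{FP} take $q$ offsets on each lattice direction $j/|j|$, $j\in\{-m,\dots,m\}^d\setminus\{0\}$, and prove sharp oracle inequalities for a model selection procedure. When the noise variance is estimated, their remainder depends on $S$ through its Lipschitz constant and through $\|DS\|^2$, where
\[
D=\partial^d/\partial x_1\cdots\partial x_d .
\]
Such an inequality compares estimators that use the same observations. We ask how small the risk can be under this smoothness assumption when the $n$ observations may be placed anywhere. For an integer $k\ge1$ and $r>0$ let
\[
W_{k,r}=\{S\in\mathbf L_2(\bbr^d):\ \operatorname{supp}S\subset B,\ \|D^kS\|^2\le r\},
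\]
with derivatives taken in the sense of distributions on $\bbr^d$. Let $W^0_{k,r}$ consist of the $C^\infty$ members of $W_{k,r}$ with Lipschitz constant at most one. Our lower bounds hold on $W^0_{k,r}$ and our upper bounds on $W_{k,r}$. For $k=1$ both therefore apply under the smoothness hypotheses of \cite{FP}.

The design turns out to determine the exponent of the rate. Over all designs, the minimax risk is equivalent to an explicit constant times
\begin{equation}\label{rates}
n^{-2k/(2k+2-1/d)} .
\end{equation}
For uniform directions it is of order $n^{-2k/(2k+d)}$. For the lattice directions it is at least of this larger order, however $m$ and $q$ are chosen. Thus for $k=1$ the exponent improves from $1/2$ to $4/7$ in the plane and from $2/5$ to $6/11$ in space. It stays above $1/2$ in every dimension, whereas $2/(d+2)$ tends to zero. We also identify the limit of all efficient non-sequential designs. It does not depend on $k$, $r$ or $\sigma$.

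Minimax rates in tomography go back to Johnstone and Silverman \cite{JS} and to Korostelev and Tsybakov \cite{KT}. Sharp adaptation was obtained by Cavalier and Tsybakov \cite{CT}. In these works no direction is distinguished. The order \eqref{rates} is the classical one for images with \emph{all} derivatives of order $dk$ bounded, so with the right design one of these derivatives is enough. This fails even in direct regression, where mixed smoothness costs a logarithmic factor (Lin \cite{Lin}). Hohmann and Holzmann \cite{HH} showed that a prescribed angular weight can make the Radon transform much more ill-posed. The closest work on the choice of design is that of Biedermann, Bissantz, Dette and Jones \cite{BBDJ}. They optimize the design for given regularized estimators and find the uniform design, or a simple modification of it, very efficient in most of their examples. For direct regression, a sharp bound over sequential designs is due to Efromovich \cite{Ef}. We know of no earlier determination of the minimax rate on $W_{k,r}$ in the model \eqref{model}.

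Several of our tools are borrowed. The filter is that of Pinsker \cite{Pi}. The lower bound uses trigonometric priors on small cubes and the van Trees inequality, following Golubev and Nussbaum \cite{GN}, Gill and Levit \cite{GL} and Galtchouk and Pergamenshchikov \cite{GP}. The design is eliminated by the equalizing argument of Kiefer and Wolfowitz \cite{KW}. Adaptation combines a grid of filters as in \cite{GP,FP} with hold-out selection as in Wegkamp \cite{We}.

Section~\ref{sec:Mo} describes the design and the estimator, and Section~\ref{sec:Mrs} states the results. Section~\ref{sec:Prop} gives the moment bounds for the model. The theorems are proved in Section~\ref{sec:Pr}, and the Appendix collects auxiliary facts.

\section{Design and model selection}\label{sec:Mo}

We write $\cF f(\omega)=\int f(x)e^{-i\omega\cdot x}\dd x$ and $\mathrm dz=\mathrm d\nu\dd s$, where $\mathrm d\nu$ is the surface measure. Functions on $B$ are extended by zero. Let $\kappa$ be the volume of the unit ball of $\bbr^{d-1}$, and put
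\[
\gamma=2d-1,\qquad H(\omega)=|\omega_1\cdots\omega_d|^{1/d},\qquad V(s)=\kappa\,(1-s^2)_+^{(d-1)/2}.
\]
The function $H$ is homogeneous of degree one and $H\le1$ on $\bbs$. The number $V(s)$ is the area of the section $B\cap\{x\cdot\nu=s\}$. Since $H^{-\gamma/2}(\nu)=\prod_i|\nu_i|^{-1+1/(2d)}$ is integrable on $\bbs$, we can define the probability density
\begin{equation}\label{w}
w(\nu,s)=\frac{H^{-\gamma/2}(\nu)\,V^{1/2}(s)}{M},\qquad
M=\frac{2\,\Gamma(\frac1{4d})^d}{\Gamma(\frac14)}\;
\frac{\sqrt{\pi\kappa}\;\Gamma(\frac{d+3}4)}{\Gamma(\frac{d+5}4)} .
\end{equation}
Under $w$ the vector $(\nu_1^2,\dots,\nu_d^2)$ has the Dirichlet law with all parameters equal to $1/(4d)$. Uniform directions correspond to the parameter $1/2$.

Let $n\ge9$ and $L=\ln n$. Our design consists of i.i.d.\ points $z_l$ with density
\begin{equation}\label{wn}
w_n(\nu,s)=M_n^{-1}H^{-\gamma/2}(\nu)\,\bigl(V^{1/2}(s)+1/L\bigr),
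\end{equation}
where $M_n$ is the normalizing constant. Clearly $M_n\to M$ and
\begin{equation}\label{floor}
1/w_n(\nu,s)\le C L\,H^{\gamma/2}(\nu).
\end{equation}

A \emph{filter} is an even measurable function $\lambda:\bbr^d\to[0,1]$ that has bounded support on almost every line through the origin. We denote by $f_\lambda$ the restriction to $B$ of $\cF^{-1}(\lambda\cF f)$. For $z=(\nu,s)$ we set
\[
K_{\lambda,\nu}(s)=\frac1{2(2\pi)^d}\int_\bbr\lambda(t\nu)|t|^{d-1}e^{its}\dd t,\qquad
\Phi_{\lambda,z}(x)=K_{\lambda,\nu}(x\cdot\nu-s)\,\one_B(x).
\]
For each $k$ put
\[
\beta=dk,\qquad T_k=n^{1/(2\beta+\gamma)},\qquad
v_k=T_k^{-2\beta}=T_k^\gamma/n=n^{-2k/(2k+2-1/d)} .
\]
To a pair $\alpha=(k,\rho)$ with $\rho>0$ we attach the filter
\begin{equation}\label{filter}
\lambda_\alpha(\omega)=\bigl(1-(H(\omega)/T)^\beta\bigr)_+,\qquad T=\rho T_k .
\end{equation}

Split $\{1,\dots,n\}$ into blocks $I_0,I_1,I_2$ with $|I_0|=|I_2|=[n/L]$. The first block gives a pilot estimator and the second gives the candidates:
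\begin{align}
\wt S&=\frac1{|I_0|}\sum_{l\in I_0}\frac{y_l}{w_n(z_l)}\,\Phi_{\lambda_{(1,1)},z_l},\nonumber\\
\wh S_\alpha&=\wt S_{\lambda_\alpha}+\frac1{|I_1|}\sum_{l\in I_1}\frac{y_l-R\wt S(z_l)}{w_n(z_l)}\,\Phi_{\lambda_\alpha,z_l}.\label{cand}
\end{align}
The pilot removes the part of the variance that comes from the randomness of the design. For $\alpha=(k,\rho)$, let $f_\alpha$ be the projection of $\wh S_\alpha$ on the closed convex set $W_{k,L}\subset\mathbf L_2(B)$.

The third block is used to choose $\alpha$ in the grid
\[
\cA=\{1,\dots,[L]\}\times\{1/L,2/L,\dots,[L^2]/L\}.
\]
For $f$ supported in $B$ with $Df\in\mathbf L_2$, put
\[
G_f(\nu,s)=\frac1{2(2\pi)^d}\int_\bbr|t|^{d-1}\cF f(t\nu)\,e^{its}\dd t .
\]
The integral converges absolutely when $H(\nu)>0$; see the proof of Proposition~\ref{Pr.3}. The cost function is
\[
J(\alpha)=\|f_\alpha\|^2-\frac2{|I_2|}\sum_{l\in I_2}\frac{y_l\,G_{f_\alpha}(z_l)}{w_n(z_l)}+\frac{v_k}{L},
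\]
and the selected estimator is
\begin{equation}\label{sel}
\wh S_*=f_{\wh\alpha},\qquad \wh\alpha=\operatorname{argmin}_{\alpha\in\cA}J(\alpha),
\end{equation}
with ties broken in a fixed order. Neither \eqref{wn} nor \eqref{sel} uses the smoothness of $S$, the radius $r$ or the noise level.

\section{Main results}\label{sec:Mrs}

Throughout, $d\ge2$ and $k\ge1$ are integers and $r>0$. The limiting constant is
\[
\bl_{k,r}=\frac1\gamma\,\bigl((2\beta+\gamma)r\bigr)^{\frac{\gamma}{2\beta+\gamma}}
\Bigl(\frac{\beta\,\bc\,\sigma^2}{\beta+\gamma}\Bigr)^{\frac{2\beta}{2\beta+\gamma}},
\qquad \bc=\frac{M^2}{2(2\pi)^\gamma}.
\]
We begin with the lower bound.

\begin{theorem}\label{Th.low}
For every sequence of designs, sequential or not, and of estimators $\wh S_n$,
\[
\liminf_{n\to\infty}\ v_k^{-1}\sup_{S\in W^0_{k,r}}\cR_0(\wh S_n,S)\ \ge\ \bl_{k,r}.
\]
\end{theorem}

The procedure of Section~\ref{sec:Mo} satisfies a sharp oracle inequality.

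\begin{theorem}\label{Th.or}
There is $C=C(d,r,\sigma,\varsigma)$ such that, under the design \eqref{wn}, for all $n\ge9$, $S\in W_{1,r}$ and $\p\in\cP$,
\[
\cR_\p(\wh S_*,S)\le\min_{\alpha=(k,\rho)\in\cA}\Bigl\{\Bigl(1+\frac1{L^2}\Bigr)\cR_\p(f_\alpha,S)+\frac{3v_k}{L}\Bigr\}+\frac{CL^{14}}{n}.
\]
\end{theorem}

As a consequence it attains the lower bound on all the classes at once.

\begin{theorem}\label{Th.eff}
Under the design \eqref{wn}, for every $k$ and $r$,
\[
\lim_{n\to\infty}\ v_k^{-1}\sup_{S\in W_{k,r}}\cR^*(\wh S_*,S)=\bl_{k,r}.
\]
Hence the minimax risk over all designs and estimators is $(\bl_{k,r}+o(1))\,v_k$, for both $\cR_0$ and $\cR^*$ and for every class between $W^0_{k,r}$ and $W_{k,r}$.
\end{theorem}

The next result shows that the density $w$ is forced. Since $z$ and $-z$ describe the same hyperplane, only the even part of a design matters.

\begin{theorem}\label{Th.uniq}
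Suppose that, for some $k$ and $r$, a sequence of non-sequential designs and of estimators satisfies
$v_k^{-1}\sup_{S\in W^0_{k,r}}\cR_0(\wh S_n,S)\to\bl_{k,r}$.
Then $\int\varphi\dd\mu_n\to\int\varphi\,w\dd z$ for every continuous even function $\varphi$ on $Z$.
\end{theorem}

A design whose directions are evenly spread loses a power of $n$. Write $\nu'=(\nu_2,\dots,\nu_d)$ and consider the condition
\begin{equation}\label{spread}
\mu_n\{0<|\nu'|\le t\}\le a_*\,t^{d-1}\qquad\text{for all }t>0 .
\end{equation}
Uniformly distributed directions satisfy it with $a_*=a_*(d)$, whatever the offsets.

\begin{theorem}\label{Th.spread}
{\rm(i)} There is $c=c(d,k,r,\sigma,a_*)>0$ such that, for every $n\ge1$, every non-sequential design satisfying \eqref{spread} and every estimator,
\begin{equation}\label{slow}
\sup_{S\in W^0_{k,r}}\cR_0(\wh S_n,S)\ge c\,n^{-2k/(2k+d)} .
\end{equation}
{\rm(ii)} For i.i.d.\ points uniform on $Z$, there is an estimator, depending on $k$, with
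$\sup_{S\in W_{k,r}}\cR^*(\wh S_n,S)\le Cn^{-2k/(2k+d)}$.

\noindent{\rm(iii)} If the supremum in \eqref{slow} is taken over all rotations of the members of $W^0_{k,r}$, then \eqref{slow} holds for every non-sequential design, with $c=c(d,k,r,\sigma)$.
\end{theorem}

\begin{corollary}\label{Co.lat}
Consider the design of \cite{FP}, with $q$ offsets on each of the directions $j/|j|$, $j\in\{-m,\dots,m\}^d\setminus\{0\}$, and let $n$ be the total number of observations. Then \eqref{slow} holds for every estimator, with $c$ independent of $m$, $q$ and the offsets.
\end{corollary}

\begin{remark}
The reason for the gain is the following. The filter \eqref{filter} extends to the distance $T/H(\nu)$ in the direction $\nu$. A design whose directions have density $\pi_0$ therefore gives a variance proportional to $\int H^{-\gamma}/\pi_0\dd\nu$. For bounded $\pi_0$ this integral diverges. Its minimum over $\pi_0$ is $(\int H^{-\gamma/2}\dd\nu)^2$, which is finite because $\gamma/(2d)<1$. Lattice directions are in fact sparse near the axes, as observed for example in \cite{SMKR}, and this is where the observations are most needed.
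\end{remark}

\begin{remark}
The limits are taken with $d$ fixed, and $\bc$ grows quickly with $d$. The gain also uses knowledge of the axes. By Theorem~\ref{Th.spread}(iii), a non-sequential design cannot do without it. We do not determine what a sequential design can achieve when the axes are unknown.
\end{remark}

\section{Properties of the regression model \eqref{model}}\label{sec:Prop}

We first record the back-projection formula in a form that allows filters of unbounded support. Put $\Theta_\lambda(\nu)=\int_0^\infty\lambda^2(t\nu)\,t^{\gamma-1}\dd t$.

\begin{proposition}\label{Pr.1}
Let $\lambda$ be a filter with $\int_\bbs\Theta_\lambda^{1/2}\dd\nu<\infty$. Then $f_\lambda=\int_Z Rf(z)\,\Phi_{\lambda,z}\dd z$ for every $f\in\mathbf L_2(B)$. Moreover
\begin{equation}\label{normK}
\int_\bbr K_{\lambda,\nu}^2=\frac{\Theta_\lambda(\nu)}{2(2\pi)^\gamma},\qquad
\|\Phi_{\lambda,z}\|^2=\int_\bbr V(s+t)K^2_{\lambda,\nu}(t)\dd t\le C\,\Theta_\lambda(\nu).
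\end{equation}
\end{proposition}

\begin{proof}
The first identity in \eqref{normK} is Plancherel's theorem. The second follows by slicing $B$ orthogonally to $\nu$. By the Cauchy--Schwarz inequality on each line and \eqref{line}, we have $\int\lambda|\cF f|\le C\|f\|\int\Theta_\lambda^{1/2}<\infty$. So we may pass to polar coordinates:
\[
f_\lambda(x)=\frac1{2(2\pi)^d}\int_\bbs\int_\bbr\lambda(t\nu)|t|^{d-1}\cF f(t\nu)e^{itx\cdot\nu}\dd t\dd\nu .
\]
Inserting \eqref{slice} gives the representation.
\end{proof}

We shall need the integrals
\begin{gather*}
A_1=\int_0^1(1-t^\beta)t^{\gamma-1}\dd t=\frac{\beta}{\gamma(\beta+\gamma)},\qquad
A_2=\int_0^1t^\beta(1-t^\beta)t^{\gamma-1}\dd t=\frac{\beta}{(\beta+\gamma)(2\beta+\gamma)},\\
A_3=\int_0^1(1-t^\beta)^2t^{\gamma-1}\dd t=A_1-A_2 .
\end{gather*}
Define $\rho_*$ by the first equality below. The second then follows by substitution:
\begin{equation}\label{rho}
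\bc\,\sigma^2A_2\,\rho_*^{2\beta+\gamma}=r,\qquad \bc\,\sigma^2A_1\,\rho_*^\gamma=\bl_{k,r}.
\end{equation}

\begin{proposition}\label{Pr.2}
If $\rho_n\to\rho_*$, then under the design \eqref{wn}
\[
\limsup_{n\to\infty}\ v_k^{-1}\sup_{S\in W_{k,r}}\cR^*(\wh S_{(k,\rho_n)},S)\le\bl_{k,r}.
\]
\end{proposition}

\begin{proof}
For the filter \eqref{filter} we have $\Theta_\lambda(\nu)=A_3(T/H(\nu))^\gamma$, so Proposition~\ref{Pr.1} applies. By \eqref{floor} and \eqref{normK},
\begin{equation}\label{crude}
\|\Phi_{\lambda,z}\|^2/w_n(z)\le CL\,T^\gamma H^{-\gamma/2}(\nu).
\end{equation}
Since $1-\lambda\le(H/T)^\beta$ and $|\cF D^kS|=H^\beta|\cF S|$, we also have $\|S_\lambda-S\|^2\le T^{-2\beta}\|D^kS\|^2$.

By Lemma~\ref{Le.1}, $W_{k,r}\subset W_{1,r}$ and $RS$ is uniformly bounded on this class. The two bounds above, applied to $\lambda_{(1,1)}$, give
\begin{equation}\label{pilot}
\E\|\wt S-S\|^2\le rv_1+CL\,T_1^\gamma/|I_0|\le CL^2v_1 .
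\end{equation}

Now let $\lambda=\lambda_{(k,\rho_n)}$ and $T=\rho_nT_k$. Given the block $I_0$, the terms of the sum in \eqref{cand} are i.i.d.\ and the estimator has mean $S_\lambda$. Its risk is therefore at most
\begin{equation}\label{bv}
rT^{-2\beta}+\frac1{|I_1|}\,\E\int_Z\Bigl(\sigma^2+\bigl(R(S-\wt S)(z)\bigr)^2\Bigr)\frac{\|\Phi_{\lambda,z}\|^2}{w_n(z)}\dd z .
\end{equation}
By \eqref{crude}, \eqref{line} and \eqref{pilot}, the part of the expected integral that contains $S-\wt S$ is at most $CL^3v_1T^\gamma=o(T^\gamma)$.

For the other part put $T_\nu=T/H(\nu)\ge T$. Then $K_{\lambda,\nu}(t)=T_\nu^dK(T_\nu t)$, where $K$ depends only on $d$ and $k$. As the Fourier transform of a compactly supported function of bounded variation, $K$ satisfies $|K(t)|\le C/(1+|t|)$. The function $V$ is H\"older continuous of order $1/2$ on $\bbr$. Hence \eqref{normK} gives
\[
\|\Phi_{\lambda,z}\|^2\le\frac{A_3T_\nu^\gamma}{2(2\pi)^\gamma}\bigl(V(s)+CT^{-1/2}\bigr),
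\]
and so
\[
\int_Z\frac{\|\Phi_{\lambda,z}\|^2}{w_n(z)}\dd z\le\frac{A_3T^\gamma}{2(2\pi)^\gamma}\,M_n\bigl(M+CLT^{-1/2}\bigr)=(\bc A_3+o(1))\,T^\gamma .
\]
Since $|I_1|\sim n$, the quantity \eqref{bv} is at most $(r\rho_*^{-2\beta}+\bc\sigma^2A_3\rho_*^\gamma+o(1))v_k$, uniformly in $S$ and $\p$. By \eqref{rho} this equals $(\bl_{k,r}+o(1))v_k$.
\end{proof}

We turn to the error of the cost function. It is the linear functional
\[
\zeta(f)=\frac1{|I_2|}\sum_{l\in I_2}\frac{y_l\,G_f(z_l)}{w_n(z_l)}-\int_B fS\dd x .
\]

\begin{proposition}\label{Pr.3}
Let $S\in W_{1,r}$ and $\p\in\cP$. Let $f$ be a non-random function supported in $B$ for which $\cN_k^2(f)=\|f\|^2+v_k\|D^kf\|^2$ is finite. Then under the design \eqref{wn}
\[
\E\,\zeta^4(f)\le CL^6\,\frac{v_k}{n}\,\cN_k^4(f),
\]
where $C=C(d,r,\sigma,\varsigma)$ does not depend on $k$.
\end{proposition}

\begin{proof}
Write $T=T_k$, $\cN=\cN_k(f)$ and $\varpi=1+(H/T)^{2\beta}$. By Plancherel's theorem, and by \eqref{line} applied to $f$ and $D^kf$,
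\[
\int_{\bbr^d}\varpi|\cF f|^2=(2\pi)^d\cN^2,\qquad
\int_\bbr\varpi(t\nu)|\cF f(t\nu)|^2\dd t\le C\cN^2\quad\text{for all }\nu\in\bbs .
\]
Since $\beta\ge d$, we have $\int_\bbr|t|^{2d-2}\varpi^{-1}(t\nu)\dd t\le C(T/H(\nu))^\gamma$. By the Cauchy--Schwarz inequality, $G_f$ is well defined for $H(\nu)>0$, and by \eqref{floor}
\[
|G_f|/w_n\le CL\,T^{\gamma/2}\cN .
\]
Next we use \eqref{floor}, Plancherel's theorem in $s$, and the inequalities $H^{\gamma/2}\le H^{d-1}$ on $\bbs$ and $H^{d-1}\le T^{d-1}\varpi$ on $\bbr^d$:
\[
\int_Z\frac{G_f^2}{w_n}\dd z\le CL\int_\bbs H^{d-1}(\nu)\int_\bbr|t|^{2d-2}|\cF f(t\nu)|^2\dd t\dd\nu
=2CL\int_{\bbr^d}H^{d-1}|\cF f|^2\le C'L\,T^{d-1}\cN^2 .
\]
By \eqref{slice} and Parseval's identity, $\int_ZG_f\,RS\dd z=\int fS\dd x$. So $\zeta(f)$ is the centred average of the i.i.d.\ variables $\eta_l=y_lG_f(z_l)/w_n(z_l)$. As $\E(y_l^4\mid z_l)\le C$, we obtain
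\[
\E\eta_l^2\le CL\,T^{d-1}\cN^2,\qquad \E\eta_l^4\le CL^3T^{3d-2}\cN^4 .
\]
With $|I_2|\ge n/(2L)$ this gives
\[
\E\zeta^4(f)\le\frac{3(\E\eta_l^2)^2}{|I_2|^2}+\frac{16\,\E\eta_l^4}{|I_2|^3}
\le CL^6\,\frac{T^{2d-2}}{n^2}\Bigl(1+\frac{T^d}{n}\Bigr)\cN^4 .
\]
It remains to note that $T^d\le n$ and $T^{2d-2}/n\le v_k$.
\end{proof}

\section{Proofs}\label{sec:Pr}

\subsection{Proof of Theorem \ref{Th.low}}

Put $\Delta_n=(\bl_{k,r}v_k)^{-1}\sup_{S\in W^0_{k,r}}\cR_0(\wh S_n,S)$. We prove a more general inequality, which will also give Theorem~\ref{Th.uniq}. Let $b:Z\to[1/2,2]$ be smooth and even. For non-sequential designs we show that
\begin{equation}\label{gen}
\liminf_{n\to\infty}\Bigl(A_1\Delta_n+A_3\int b^2\dd\mu_n\Bigr)\ge\int_Z(2A_1b-A_2b^2)\,w\dd z .
\end{equation}
For $b\equiv1$ we show the same for all designs, with $\int b^2\dd\mu_n$ read as $1$. Since $2A_1-A_2-A_3=A_1$, this case is the theorem.

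Set $T=\rho_*T_k$ and $\epsilon=\sigma^2T^{d-1}/n$. By \eqref{rho},
\begin{equation}\label{scal}
\bc A_1\,\epsilon\,T^d=\bl_{k,r}v_k,\qquad \bc A_2\,\epsilon\,T^{2\beta+d}=r .
\end{equation}

\medskip\noindent\emph{Step 1. Two identities.}
On the open set $\Omega=\{(x,\omega):|x|<1,\ 0<H(\omega)<1\}$ define
\[
\bz(x,\omega)=\Bigl(\frac{\omega}{|\omega|},\frac{x\cdot\omega}{|\omega|}\Bigr),\qquad
g=H^\beta(\omega),\qquad
u=\frac{|\omega|^{d-1}}{2(2\pi)^{d-1}\,w(\bz)} .
\]
The functions $g$, $u$ and $b(\bz)$ are smooth on $\Omega$ and even in $\omega$. By \eqref{w} we have $H^{-\gamma}V=M^2w^2$. Use polar coordinates in $\omega$ and slice $B$ orthogonally to $\omega$. For nonnegative functions $F$ on $[0,1]$ and $\varphi$ on $Z$ this gives
\begin{equation}\label{id1}
\frac1{(2\pi)^d}\int_\Omega u\,F(g)\,\varphi(\bz)\dd x\dd\omega
=\bc\int_0^1F(t^\beta)t^{\gamma-1}\dd t\int_Z\varphi\,w\dd z .
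\end{equation}
Now let $z=(\nu,s)$ with $H(\nu)>0$ and $|s|<1$, and write $\Pi_z=\{x:x\cdot\nu=s\}$. For $x\in\Pi_z$ we have $\bz(x,t\nu)=\pm z$. Therefore
\begin{equation}\label{id2}
\frac1{2\pi}\int_{\Pi_z\cap B}\int_{|t|<1/H(\nu)}\bigl(u^2(1-g)^2\bigr)(x,t\nu)\dd t\dd x
=\frac{V(s)H^{-\gamma}(\nu)A_3}{2(2\pi)^\gamma w^2(z)}=\bc A_3 .
\end{equation}
The right side does not depend on $z$. This is what will make all designs equivalent.

\medskip\noindent\emph{Step 2. The prior.}
Fix a nonzero $\eta\in C_c^\infty(\Omega)$, even in $\omega$, with $0\le\eta\le1$, and put
\[
\tau=\eta\,u\,(1-g)/g,\qquad a=\eta\,u\,(1-g)\,b(\bz).
\]
These functions, and $a^2/\tau=\eta\,u\,g(1-g)\,b^2(\bz)$, extend by zero to smooth compactly supported functions on $\bbr^{2d}$.

Tile $\bbr^d$ by a grid of cubes $Q$ of side $h$ with centres $x_Q$, and keep the cubes for which $\eta(x_Q,\cdot)\not\equiv0$. For small $h$ they lie in $B$. In each of them choose $\psi_Q\in C_c^\infty(\operatorname{int}Q)$ with $0\le\psi_Q\le1$ and $\int\psi_Q=(1-h)h^d$. The functions
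\begin{equation}\label{basis}
e_j(x)=h^{-d/2}\bigl(\cos(\omega_j\cdot x)+\sin(\omega_j\cdot x)\bigr),\qquad\omega_j=2\pi j/h,\quad j\in\bbz^d,
\end{equation}
are orthonormal on every $Q$. For $\iota=(Q,j)$ and a function $F$ of $(x,\omega)$, write $F_\iota=F(x_Q,\omega_j/T)$. Sums over $\iota$ run over the $O(T^d)$ indices with $\eta_\iota>0$. If $F$ is continuous and vanishes wherever $\eta$ does, convergence of Riemann sums gives
\begin{equation}\label{riem}
\lim_{h\to0}\lim_{n\to\infty}T^{-d}\sum_\iota F_\iota=(2\pi)^{-d}\int_\Omega F\dd x\dd\omega .
\end{equation}
The prior is the law of
\[
S_\theta=\sum_\iota\theta_\iota\phi_\iota,\qquad\phi_\iota=\psi_Qe_j,
\]
where the $\theta_\iota$ are independent $N(0,\epsilon\tau_\iota)$ variables. Below, $\E$ includes the expectation over $\theta$. Constants may depend on $\eta$, $b$ and $h$ unless we say otherwise.

We claim that, for every sufficiently small $h$,
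\begin{equation}\label{conc}
\mathbf P(S_\theta\notin W^0_{k,r})=O(T^{-p})\qquad\text{for every }p .
\end{equation}
The trigonometric polynomial $P_Q=\sum_j\theta_{(Q,j)}e_j$ has frequencies $O(T)$. We have $D^ke_j=\pm H^\beta(\omega_j)\,e_{(-1)^\beta j}$, and $g$ is bounded away from zero on the support of $\eta$. Leibniz's rule therefore gives
\[
\|D^kS_\theta\|^2\le(1+C/T)\,\Sigma,\qquad \Sigma=T^{2\beta}\sum_\iota g_\iota^2\theta_\iota^2 .
\]
By \eqref{scal} and \eqref{riem}, the iterated limit of $\E\Sigma$ is
\[
\frac{r}{\bc A_2(2\pi)^d}\int_\Omega\eta\,u\,g(1-g)\dd x\dd\omega .
\]
By \eqref{id1} this is strictly less than $r$, because $\eta$ has compact support in $\Omega$. So $\lim_n\E\Sigma<r$ for small $h$. The variable $\Sigma$ is a sum of $O(T^d)$ independent $\chi^2_1$ variables with weights $O(T^{-d})$. Bernstein's exponential inequality gives $\mathbf P(\|D^kS_\theta\|^2>r)\le e^{-cT^d}$ for large $n$.

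For the Lipschitz constant we use the inequalities of Bernstein and Nikol'skii for trigonometric polynomials. For $p\ge1$ they give
\[
\|\nabla S_\theta\|_\infty\le CT\max_Q\|P_Q\|_\infty\le C_pT^{1+d/p}\max_Q\|P_Q\|_{\mathbf L_p(Q)} .
\]
Each $P_Q(x)$ is centred Gaussian with variance $O(\epsilon T^d)=O(T^{-2\beta})$. Hence $\E\|\nabla S_\theta\|^p_\infty\le C_pT^{d-p(\beta-1)}$. As $\beta\ge2$ and $p$ is arbitrary, Markov's inequality proves \eqref{conc}.

By Lemma~\ref{Le.1}, the ball $\{\|f\|^2\le r\}$ contains $W_{k,r}$. Projecting on this ball, we may assume that $\|\wh S_n\|^2\le r$. Also $\|S_\theta\|\le|\theta|$ and $\E|\theta|^4=O(1)$. Thus \eqref{conc} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{bayes}
\bl_{k,r}v_k\,\Delta_n\ge\E\|\wh S_n-S_\theta\|^2-o(v_k).
\end{equation}

\medskip\noindent\emph{Step 3. The van Trees argument.}
Put $X_\iota=\int_Q(\wh S_n-S_\theta)e_j\dd x$. By Bessel's inequality, $\|\wh S_n-S_\theta\|^2\ge\sum_\iota X_\iota^2$.

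Given $\mathsf U$, the joint density of $(\theta,y)$ is the prior density times
\[
\prod_{l=1}^n(2\pi\sigma^2)^{-1/2}\exp\bigl(-(y_l-RS_\theta(z_l))^2/(2\sigma^2)\bigr).
\]
Here $z_l$ is a function of $(\mathsf U,y_1,\dots,y_{l-1})$ and does not involve $\theta$. The logarithmic derivative of the joint density in $\theta_\iota$ is
\[
\Lambda_\iota=-\frac{\theta_\iota}{\epsilon\tau_\iota}+\frac1{\sigma^2}\sum_{l=1}^n\xi_l\,R\phi_\iota(z_l).
\]
Its $n+1$ terms are orthogonal, since $\xi_l$ is independent of $(\theta,\mathsf U,\xi_1,\dots,\xi_{l-1})$. Therefore
\[
\E\Lambda_\iota^2=\frac1{\epsilon\tau_\iota}+\frac1{\sigma^2}\sum_{l=1}^n\E\,(R\phi_\iota(z_l))^2 .
\]
Integration by parts in $\theta_\iota$ gives
\[
\E X_\iota\Lambda_\iota=\int\psi_Qe_j^2\dd x=h^{-d}\int\psi_Q(x)\bigl(1+\sin(2\omega_j\cdot x)\bigr)\dd x .
\]
As $|\omega_j|\ge cT$, this is at least $1-2h$ for all $\iota$ once $n$ is large. Expand the inequality $\E(X_\iota-\epsilon a_\iota\Lambda_\iota)^2\ge0$ and sum over $\iota$. Using $\epsilon/\sigma^2=T^{d-1}/n$, we get
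\begin{equation}\label{vt}
\frac{\E\|\wh S_n-S_\theta\|^2}{\epsilon T^d}\ge
\frac1{T^d}\sum_\iota\Bigl(2(1-2h)a_\iota-\frac{a_\iota^2}{\tau_\iota}\Bigr)-\frac1n\sum_{l=1}^n\E\,\cI(z_l),
\end{equation}
where $\cI(z)=T^{-1}\sum_\iota a_\iota^2\,(R\phi_\iota(z))^2$.

\medskip\noindent\emph{Step 4. Elimination of the design.}
Let $F_\nu(x)=(2\pi)^{-1}\int_\bbr a^2(x,t\nu)\dd t$. This function is Lipschitz in $x$, uniformly in $\nu$. Apply Lemma~\ref{Le.2} to each cube, with $F=a^2(x_Q,\cdot)$. Uniformly in $z\in Z$,
\[
\cI(z)=\sum_QF_\nu(x_Q)\,R(\psi_Q^2)(z)+O(1/T)\le\int_{\Pi_z\cap B}F_\nu(x)\dd x+C_0h+O(1/T),
\]
where $C_0$ does not depend on $h$. The last integral vanishes if $H(\nu)=0$ or $|s|=1$. Otherwise it is at most $\bc A_3b^2(z)$, by \eqref{id2} and because $\eta\le1$. Hence
\[
\frac1n\sum_{l=1}^n\E\,\cI(z_l)\le\bc A_3\int b^2\dd\mu_n+C_0h+O(1/T).
\]
For $b\equiv1$ the bound on $\cI(z)$ is constant in $z$, so this holds for sequential designs as well.

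Combine this with \eqref{scal}, \eqref{bayes} and \eqref{vt}. Let $n\to\infty$ and then $h\to0$. By \eqref{riem},
\[
\bc\,\liminf_{n\to\infty}\Bigl(A_1\Delta_n+A_3\int b^2\dd\mu_n\Bigr)\ge
\frac1{(2\pi)^d}\int_\Omega\eta\,u\,(1-g)\bigl(2b(\bz)-g\,b^2(\bz)\bigr)\dd x\dd\omega .
\]
Finally let $\eta\to1$ pointwise on $\Omega$. Dominated convergence and \eqref{id1} give \eqref{gen}. \qed

\subsection{Proof of Theorem \ref{Th.or}}

Let $\mathrm{Er}_\alpha=\|f_\alpha-S\|^2$. For $\alpha=(k,\rho)$ we have
\begin{equation}\label{cost}
J(\alpha)=\mathrm{Er}_\alpha-\|S\|^2-2\zeta(f_\alpha)+v_k/L .
\end{equation}
Fix $\alpha_0=(k_0,\rho_0)\in\cA$. For $\alpha=(k,\rho)\in\cA$ put $j=j(\alpha)=\min(k,k_0)$ and
\[
\cN_\alpha=\cN_j(f_\alpha-f_{\alpha_0}),\qquad X_\alpha=\zeta^2(f_\alpha-f_{\alpha_0})/\cN_\alpha^2,
\]
with $0/0=0$. By Lemma~\ref{Le.1}, both $f_\alpha$ and $f_{\alpha_0}$ lie in $W_{j,L}$. Hence
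\[
\cN_\alpha^2\le2\,\mathrm{Er}_\alpha+2\,\mathrm{Er}_{\alpha_0}+4Lv_j .
\]
Proposition~\ref{Pr.3}, applied conditionally on the blocks $I_0$ and $I_1$, gives $\E X_\alpha^2\le CL^6v_j/n$. With $\delta=1/(8L^2)$,
\begin{align*}
2|\zeta(f_\alpha-f_{\alpha_0})|&\le\delta\cN_\alpha^2+\frac{X_\alpha}\delta
\le\delta\cN_\alpha^2+\frac{v_j}{2L}+\frac{LX_\alpha^2}{2\delta^2v_j}\\
&\le2\delta\,(\mathrm{Er}_\alpha+\mathrm{Er}_{\alpha_0})+\frac{v_k+v_{k_0}}L+Y,
\end{align*}
where $Y=32L^5\sum_{\alpha\in\cA}X_\alpha^2/v_{j(\alpha)}$. Since $|\cA|\le L^3$, we have $\E Y\le CL^{14}/n$.

Take $\alpha=\wh\alpha$ and use $J(\wh\alpha)\le J(\alpha_0)$ together with \eqref{cost}. The penalty of $\wh\alpha$ cancels, and we obtain
\[
(1-2\delta)\,\mathrm{Er}_{\wh\alpha}\le(1+2\delta)\,\mathrm{Er}_{\alpha_0}+2v_{k_0}/L+Y .
\]
Here $(1+2\delta)/(1-2\delta)\le1+L^{-2}$ and $2/(1-2\delta)\le3$. Taking expectations finishes the proof. \qed

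\subsection{Proof of Theorem \ref{Th.eff}}

For large $n$ the grid $\cA$ contains points $\alpha_n=(k,\rho_n)$ with $\rho_n\to\rho_*$, and $W_{k,r}\subset W_{k,L}$. Projection on a closed convex set containing $S$ does not increase the distance to $S$. So $\|f_{\alpha_n}-S\|\le\|\wh S_{\alpha_n}-S\|$ for all $S\in W_{k,r}$. Moreover $W_{k,r}\subset W_{1,r}$ and $L^{14}/n=o(v_k)$. Theorem~\ref{Th.or} and Proposition~\ref{Pr.2} now show that the upper limit is at most $\bl_{k,r}$. The remaining assertions follow from Theorem~\ref{Th.low} and $\cR_0\le\cR^*$. \qed

\subsection{Proof of Theorem \ref{Th.uniq}}

Let $\varphi$ be smooth and even with $|\varphi|\le1$. Apply \eqref{gen} with $b=1+t\varphi$, where $0<t\le1/2$. Since $\Delta_n\to1$ and $A_1-A_2=A_3$, the terms of order zero in $t$ cancel, and we get
\[
2tA_3\liminf_{n\to\infty}\int\varphi\dd\mu_n\ge2tA_3\int_Z\varphi\,w\dd z-A_1t^2 .
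\]
Divide by $t$, let $t\to0$, and repeat with $-\varphi$. This proves the convergence for smooth even functions. These are uniformly dense among the continuous even functions. \qed

\subsection{Proof of Theorem \ref{Th.spread}}

(i) Let $N=\lceil n^{1/(2k+d)}\rceil$. Choose a nonzero $\Psi\in C_c^\infty((0,1))$ and a nonzero $\chi\in C_c^\infty(\{x'\in\bbr^{d-1}:|x'|<1/2\})$ with $\int\chi=0$. The functions
\[
\phi_j(x)=\Psi^{(d)}(2Nx_1-j)\,\chi(x'),\qquad0\le j<N,
\]
have disjoint supports in $B$, and $\|\phi_j\|^2=c_1/N$ with $c_1>0$. For $\vartheta\in\{-1,1\}^N$ put $S_\vartheta=c_0N^{-k}\sum_j\vartheta_j\phi_j$. If $c_0$ is small enough, independently of $N$, then every $S_\vartheta$ lies in $W^0_{k,r}$.

If $\nu'=0$, then $R\phi_j(\nu,s)=0$ because $\int\chi=0$. Suppose that $\nu'\ne0$, and let $e$ be the normalized projection of $(1,0,\dots,0)$ on $\nu^\perp$. Its first coordinate is $|\nu'|$, so
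\[
\Psi^{(d)}(2Nx_1-j)=(2N|\nu'|)^{-d}\,(e\cdot\nabla)^d\bigl[\Psi(2Nx_1-j)\bigr].
\]
Integrating by parts $d$ times inside the hyperplane, and using also the trivial bound $|R\phi_j|\le C$, we get $|R\phi_j(z)|\le C(1+N|\nu'|)^{-d}$. On $\Pi_z\cap B$ the coordinate $x_1$ ranges over an interval of length at most $2|\nu'|$. So at most $4N|\nu'|+2$ of the numbers $R\phi_j(z)$ are nonzero. Consequently
\begin{equation}\label{axis}
\sum_j\int(R\phi_j)^2\dd\mu_n\le C\int_{\nu'\ne0}(1+N|\nu'|)^{1-2d}\dd\mu_n\le Ca_*N^{1-d}.
\end{equation}
The last step follows from \eqref{spread} by splitting the range of $N|\nu'|$ into $(0,1]$ and the intervals $(2^i,2^{i+1}]$, $i\ge0$.

If two sign vectors differ only in the $j$th place, the Kullback divergence between the corresponding laws of $(\mathsf U,y)$ is
\[
\mathcal K_j=2c_0^2\sigma^{-2}nN^{-2k}\int(R\phi_j)^2\dd\mu_n .
\]
By \eqref{axis}, $N^{-1}\sum_j\mathcal K_j\le Ca_*c_0^2\sigma^{-2}nN^{-2k-d}\le1/2$ for small $c_0$.

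We conclude by Assouad's argument \cite[Chapter 2]{Ts}. Estimate $\vartheta_j$ by the sign of $\int\wh S_n\phi_j\dd x$. Each wrong sign contributes at least $c_0^2c_1N^{-2k-1}$ to the loss. For uniformly distributed $\vartheta$, Pinsker's inequality shows that the $j$th sign is wrong with probability at least $(1-\sqrt{\mathcal K_j/2})/2$. By concavity of the square root, these probabilities sum to at least $N/4$. The maximal risk is therefore at least $c_0^2c_1N^{-2k}/4$, which gives \eqref{slow}.

\medskip
(ii) With the same $N$, let $\lambda$ be the indicator of the set $\{\prod_i(1+\omega_i^2)\le N^2\}$. Put $\wh S_n=|Z|\,n^{-1}\sum_ly_l\Phi_{\lambda,z_l}$, where $|Z|=\int_Z\mathrm dz$. By Proposition~\ref{Pr.1} its mean is $S_\lambda$. By Lemma~\ref{Le.1},
\[
\|S_\lambda-S\|^2\le\frac{N^{-2k}}{(2\pi)^d}\int\prod_i(1+\omega_i^2)^k|\cF S|^2\dd\omega\le2^{dk}rN^{-2k}.
\]
By \eqref{normK}, the variance is at most $Cn^{-1}\int_\bbs\Theta_\lambda\dd\nu=Cn^{-1}\int\lambda|\omega|^{d-1}\dd\omega$. By symmetry, and since $d\ge2$,
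\[
\int\lambda|\omega|^{d-1}\dd\omega\le C\int\lambda|\omega_1|^{d-1}\dd\omega
\le CN^d\int_{\bbr^{d-1}}\prod_{i\ge2}(1+\omega_i^2)^{-d/2}\dd\omega'\le CN^d .
\]
So the risk is at most $C(N^{-2k}+N^d/n)$, as required.

\medskip
(iii) For a rotation $O$ we have $R(S\circ O)(\nu,s)=RS(O\nu,s)$. In the middle term of \eqref{axis}, replace $\nu$ by $O\nu$ and average over $O$ with respect to the Haar measure. The result is the same integral for uniform directions, which is at most $CN^{1-d}$. Hence this bound holds for at least one $O$. The proof of (i) then applies to the functions $S_\vartheta\circ O$. \qed

\subsection{Proof of Corollary \ref{Co.lat}}

An offset outside $[-1,1]$ gives pure noise and may be replaced by $s=1$. The distinct directions correspond to the primitive vectors of $\{-m,\dots,m\}^d$, and there are at least $cm^d$ of them. If $\nu=j/|j|$ satisfies $0<|\nu'|\le t$, then $0<|j'|\le\sqrt d\,mt$. A centred ball of radius $x>0$ in $\bbr^{d-1}$ contains at most $(3x)^{d-1}$ nonzero lattice points. So there are at most $(2m+1)(3\sqrt d\,mt)^{d-1}$ such vectors $j$. Thus \eqref{spread} holds with $a_*=a_*(d)$, whether or not coinciding directions are measured repeatedly, and Theorem~\ref{Th.spread}(i) applies. \qed

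\appendix
\section{Appendix}

\subsection{Properties of the Radon transform}

For integrable $f$, Fubini's theorem gives the projection formula (see \cite{Na})
\begin{equation}\label{slice}
\int_\bbr Rf(\nu,s)e^{-its}\dd s=\cF f(t\nu).
\end{equation}
Let $f\in\mathbf L_2(B)$. By Plancherel's theorem and the Cauchy--Schwarz inequality on each section of $B$, for every $\nu\in\bbs$,
\begin{equation}\label{line}
\frac1{2\pi}\int_\bbr|\cF f(t\nu)|^2\dd t=\int_{-1}^1(Rf(\nu,s))^2\dd s\le\kappa\|f\|^2 .
\end{equation}

\subsection{Property of the mixed derivative}

\begin{lemma}\label{Le.1}
Let $f\in W_{k,r}$. Then $\|\partial_1^{i_1}\cdots\partial_d^{i_d}f\|\le\|D^kf\|$ whenever $0\le i_1,\dots,i_d\le k$. In particular $W_{k,r}\subset W_{j,r}$ for $1\le j\le k$. Moreover $f$ has a continuous version, and $\sup|f|+\sup|Rf|\le C(d)\sqrt r$.
\end{lemma}

\begin{proof}
Let $g$ be a distribution supported in $B$ with $\partial_ig\in\mathbf L_2$. Then $g$ is the primitive of $\partial_ig$ in $x_i$, and it vanishes at $x_i=\pm1$. Wirtinger's inequality gives $\|g\|\le(2/\pi)\|\partial_ig\|$. Iterating proves the first assertion. The last one follows from $f(x)=\int_{-\infty}^{x_1}\cdots\int_{-\infty}^{x_d}Df$.
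\end{proof}

\subsection{Property of the local trigonometric basis}

The point of the next lemma is that it holds uniformly over all hyperplanes, including those aligned with the lattice of frequencies.

\begin{lemma}\label{Le.2}
Let $F\in C_c^\infty(\bbr^d)$ be even, let $\psi$ be smooth with compact support in the interior of a cube $Q$ of the grid of side $h$, and let $e_j$ be given by \eqref{basis}. Then as $T\to\infty$, uniformly in $z=(\nu,s)\in Z$,
\[
\sum_{j\in\bbz^d}F(\omega_j/T)\bigl(R(\psi e_j)(z)\bigr)^2=\frac{T}{2\pi}\,R(\psi^2)(z)\int_\bbr F(t\nu)\dd t+O(1).
\]
\end{lemma}

\begin{proof}
We have $h^de_j(x)e_j(y)=\cos(\omega_j\cdot(x-y))+\sin(\omega_j\cdot(x+y))$. The sines cancel in the sum because $F$ is even. With the Schwartz function $\check F=\cF^{-1}F$, Poisson's formula gives
\[
\sum_jF(\omega_j/T)e_j(x)e_j(y)=\sum_{j\in\bbz^d}T^d\,\check F\bigl(T(x-y+hj)\bigr).
\]
We must integrate this against $\psi(x)\psi(y)$ over $\Pi_z\times\Pi_z$. For $x,y\in\operatorname{supp}\psi$ we have $|x-y+hj|\ge c|j|$, so the terms with $j\ne0$ contribute $O(1)$. In the term $j=0$, replacing $\psi(y)$ by $\psi(x)$ changes the integral by at most
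\[
C\int_{\nu^\perp}|y|\,T^d|\check F(Ty)|\dd y=C\int_{\nu^\perp}|y|\,|\check F(y)|\dd y=O(1).
\]
What remains is $R(\psi^2)(z)\,T\int_{\nu^\perp}\check F$. By \eqref{slice} and Fourier inversion at $s=0$, we have $\int_{\nu^\perp}\check F=(2\pi)^{-1}\int_\bbr F(t\nu)\dd t$.
\end{proof}

\end{document}
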